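# An M-th Root Law for Randomly Ordered Stochastic Preconditioning in Dimension Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the quality of the random-walk preconditioner of Qian and Sapatnekar in its basic form, where the walks are independent and their numbers are prescribed. We consider symmetric diagonally dominant M-matrices whose return probabilities decay as in a dimension above two, such as three-dimensional Dirichlet Laplacians. With a random ordering and $M$ walks per node, the preconditioned condition number is $\kappa(A)^{1/M}$, up to polylogarithmic factors in the matrix size $N$, with probability tending to one. A corresponding formula holds for unequal numbers of walks. On the cubic grid, we also prove that a bounded condition number requires $\Omega(N\log^2N)$ expected walk steps under every ordering and every allocation of walks, and that a random ordering attains this order.

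## 1. Introduction

A preconditioner is judged by the condition number that it leaves and by the work needed to build it. Let $Ax=b$ be a system of $N$ equations in which $A$ is an *R-matrix*, that is, a symmetric, irreducibly diagonally dominant M-matrix. For a positive definite preconditioner $T$, let $\kappa(TA)$ be the ratio of the extreme eigenvalues of $TA$.

Qian and Sapatnekar [9] build $T$ from random walks. The nodes are ordered, and walks from each node are run until they reach an earlier node or are absorbed. The frequencies of their end points form one row of an incomplete triangular factor. The argument for the method is that no error passes from one row to another during the construction. It is acknowledged in [9] that errors do propagate when the factor is applied, but neither effect is quantified. In the experiments there, which use a random ordering, the iteration count only rises from 18 to 20 as a cubic grid grows from $50^3$ to $100^3$ nodes.

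We determine how much error propagates, for matrices that behave like diffusion problems in dimension above two (Definition 1). With a random ordering, $M$ walks per node take the $M$-th root of the condition number, up to powers of $\log N$. On the $n\times n\times n$ grid, for fixed $M$, this reads

$$\kappa(TA)=n^{2/M+o(1)}$$

with probability tending to one. Hence no fixed number of walks gives a mesh-independent condition number, or even a polylogarithmic one. On the other hand, three walks per node use about the storage of zero-fill incomplete Cholesky and give $n^{2/3+o(1)}$, which is below the classical $O(n)$ bound for its modified form [5].

We also show that no other ordering makes the condition number bounded on this grid with fewer than order $N\log^2N$ walk steps. All results concern independent walks in prescribed numbers. The implementation refinements of [9, Sections 5.1–5.3] are not covered.

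Earlier work is as follows. Lee, Peng and Spielman [8] proved that R-matrices have triangular preconditioners with $O(N)$ nonzeros and bounded condition number, so the lower bounds here are limits of the sampling method and not of sparsity. Kyng and Sachdeva [6] analyzed a different randomized factorization, with polylogarithmic oversampling. Our use of matrix martingales, and the averaging over a random pivot in Section 2.4, come from their work. Durfee, Gao, Goranci and Peng [3] sample Schur complements by random walks, with logarithmic oversampling.

Those analyses keep the total sampling error small, whereas with a constant number of walks it is not small. Gao, Kyng and Spielman [4] study randomized elimination with constant sampling rates experimentally. We know of no earlier determination of the condition number for the method of [9]. On a complete graph, its factor is essentially the random recursive dag whose path lengths were studied by Devroye and Janson [2].

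## 2. The Stochastic Preconditioner

This section defines the preconditioner, states the results, and bounds the error made in building the factor.

### 2.1. The Algorithm

Let $V$ be the set of $N$ nodes, and let $0$ be an additional absorbing node. Scale $A$ so that its largest diagonal entry is $1/2$. Then $P=I-A$ is substochastic and positive semidefinite. The walk moves according to $P$, and goes to $0$ with the remaining probability $P(u,0)$. This is the walk of [9] with idle steps inserted, which do not affect its end point.

Vectors are functions on $V$, extended by $x(0)=0$, and $\delta_u$ is the unit vector at $u$. The *energy* of $x$ is

$$\mathcal E(x)=x^TAx=\sum_{\{u,v\}\subset V\cup\{0\}}P(u,v)\,(x(u)-x(v))^2 .$$

For a probability distribution $h$, we write $hx$ and $\operatorname{Var}_h(x)$ for the mean and variance of $x$.

**Algorithm 1** ([9]). The input is an ordering $v_1,\dots,v_N$ and positive integers $M_1,\dots,M_N$. Put $S_k=\{v_1,\dots,v_k\}$.

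1. For each $k$, run $M_k$ walks from $v_k$ until they reach the *homes* $S_{k-1}\cup\{0\}$. All walks are independent.
2. Let $\hat h_k$ be the empirical distribution of their end points.
3. Let $J_k$ be their total number of visits to $v_k$, counting starts but not idle steps. Put $\hat D_k=A_{v_kv_k}M_k/J_k$.
4. Return $T=\hat A^{-1}$, where
$$x^T\hat Ax=\sum_k\hat D_k\,(x(v_k)-\hat h_kx)^2 .$$

We call $k$ the *rank* of $v_k$. A *record* of a walk is a node of smaller rank than all nodes visited before it; the starting node is a record. Since $J_N=M_N$, the forms $\hat A$ and $A$ agree on $\delta_{v_N}$. Therefore

$$\lambda_{\min}(TA)\le1\le\lambda_{\max}(TA).\tag{1}$$

### 2.2. The Results

**Definition 1.** Let $K\ge1$ and $0<\beta\le1$. An R-matrix is *$(K,\beta)$-transient* if
$$P^t(u,u)\le K(t+1)^{-1-\beta}\qquad\text{for all }u\in V,\ t\ge0 .$$

For example, take the Dirichlet Laplacian of any finite connected subset of $\mathbb Z^d$, $d\ge3$, with edge weights between two positive constants. By the heat kernel bound of [1], it satisfies the definition with $\beta=1/2$, and with $K$ depending only on $d$ and the two constants.

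Write $\kappa=\kappa(A)$ and $L=\log N$. The positive constants $C,c$ depend only on $K,\beta$ and may change from line to line. Throughout, $N$ is large, and $o(1)$ is uniform over $A$ and the $M_k$.

**Theorem 1.** *Let $A$ be $(K,\beta)$-transient, fix $M_1,\dots,M_N$, and choose the ordering uniformly at random. Put*
$$\Lambda=\exp\Big(\sum_{N/\kappa<k\le N}\frac1{kM_k}\Big).$$
*With probability $1-o(1)$,*
$$L^{-C}\Lambda\le\kappa(TA)\le L^{C}\Lambda .$$
*In particular, if all $M_k$ equal $M$, then $L^{-C}\kappa^{1/M}\le\kappa(TA)\le L^C\kappa^{1/M}$.*

**Theorem 2.**

*(a) Let $A$ be the seven-point Dirichlet Laplacian on the $n\times n\times n$ grid. Fix any ordering and any $M_1,\dots,M_N$, and let $W$ be the expected total number of non-idle steps. With probability $1-O(1/n)$,*
$$\kappa(TA)\ge c\max\Big\{\frac{L}{\max_kM_k},\ \frac{NL^2}{W}\Big\}.$$

*(b) Let $A$ be $(K,\beta)$-transient and $0<\varepsilon<1$. A uniformly random ordering with $M_k=\lceil C\varepsilon^{-2}L\rceil$ gives $\kappa(TA)\le1+\varepsilon$ with probability $1-o(1)$, using $O(\varepsilon^{-2}NL^2)$ expected steps.*

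Until Section 5, the assumptions are those of Theorem 1. We fix

$$\eta=L^{-2},\qquad a=20/\beta,\qquad k_1=\lfloor NL^{-a}\rfloor ,$$

and let $\Pi$ be the spectral projector of $A$ for the eigenvalues at most $L^{4-a}$.

The abbreviation w.h.p. means with probability $1-O(N^{-10})$. Each w.h.p. estimate below achieves any polynomial failure rate when $C$ is enlarged, so polynomially many of them may be combined.

We use the matrix Freedman inequality [11]. Let $Y_k=\sum_{l\le k}X_l$ be a $d_1\times d_2$ martingale with $\|X_l\|\le R$. Let $\sigma_k^2$ be the larger of the norms of $\sum_{l\le k}\mathbb E_{l-1}X_lX_l^T$ and $\sum_{l\le k}\mathbb E_{l-1}X_l^TX_l$. Then

$$\mathbb P\big(\exists k:\|Y_k\|\ge t,\ \sigma_k\le\sigma\big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

For dimensions polynomial in $N$, a union bound over $\sigma^2=2^iR^2$ gives, w.h.p.,

$$\|Y_k\|\le C(\sigma_k\sqrt L+RL)\qquad\text{for all }k\le N.\tag{2}$$

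### 2.3. The Exact Factorization

Let $G=A^{-1}=\sum_tP^t$. Since $P^t$ is positive semidefinite, the bound in Definition 1 holds for all its entries. For $Q\subset V$, this gives

$$\sum_{v\in Q}G(u,v)\le\sum_{t\ge0}\min\{1,K|Q|(t+1)^{-1-\beta}\}\le C|Q|^{1/(1+\beta)}.\tag{3}$$

In particular $G(u,v)\le C$. The least eigenvalue $\lambda_1$ of $A$ lies in $[1/(2\kappa),1/\kappa]$, so (3) also gives $\kappa\le CN^{1/(1+\beta)}$. For $t=\lfloor L^{a-4}/2\rfloor$ we have $\Pi G\preceq2P^tG$, and hence

$$(\Pi G)(u,u)\le C(t+1)^{-\beta}\le CL^{-16}.\tag{4}$$

For $S\subset V$, let $G^S$ be the Green matrix of the walk killed on $S\cup\{0\}$. Let $H^Sx$ be the harmonic extension of $x|_S$; thus $H^S$ is an orthogonal projection for $\mathcal E$. For $v\notin S$, let $h_v^S$ be the hitting distribution on $S\cup\{0\}$ from $v$, and put $D_v^S=1/G^S(v,v)$. Then

$$c\le1/G(v,v)\le D_v^S\le1/2 .$$

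The function $\phi=H^{S\cup\{v\}}\delta_v=D_v^SG^S(\cdot,v)$ is the probability of reaching $v$ before $S\cup\{0\}$. On $V$ it satisfies $A\phi=D_v^S(\delta_v-h_v^S)$. By (4) and the triangle inequality,

$$\mathcal E(\phi)=D_v^S,\qquad\mathcal E(\Pi\phi)=(A\phi)^T\Pi G(A\phi)\le CL^{-16}.\tag{5}$$

The formula for $A\phi$ also shows that the Schur complement on $S$ has edge weights $D_v^{S\setminus v}h_v^{S\setminus v}(j)$. A variance is at most the mean square deviation from $x(v)$, so

$$\sum_{v\in S}D_v^{S\setminus v}\operatorname{Var}_{h_v^{S\setminus v}}(x)\le2\mathcal E(H^Sx)\le2\mathcal E(x).\tag{6}$$

Write $h_k,D_k,\phi_k$ for these objects when $v=v_k$ and $S=S_{k-1}$, and put $H_k=H^{S_k}$. The $\phi_k$ are orthogonal for $\mathcal E$, and

$$H_kx=\sum_{l\le k}(x(v_l)-h_lx)\,\phi_l,\qquad\mathcal E(H_kx)=\sum_{l\le k}D_l\,(x(v_l)-h_lx)^2.\tag{7}$$

For $k=N$, this is the exact factorization that Algorithm 1 estimates.

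### 2.4. The Error in Building the Factor

**Lemma 1.** *Let $M=\min_kM_k$. W.h.p., for all $x$ and $k$,*

$$\sum_lD_l\,((\hat h_l-h_l)x)^2\le C(L/M)\,\mathcal E(x),\tag{8}$$
$$\sum_{l\le k}D_l\operatorname{Var}_{h_l}(x)\le CL\,\mathcal E(H_kx),\tag{9}$$
$$|D_k/\hat D_k-1|\le C\big(\sqrt{L/M}+L/M\big).\tag{10}$$

*Proof.* Put $g(u)=A^{-1/2}\delta_u$ and $g(0)=0$. If the $i$-th walk from $v_k$ ends at $j$, put $X_{ki}=\sqrt{D_k}\,(g(j)-h_kg)$. Given the ordering, these vectors are independent and centered, and have norm at most $C$. Let $F$ have rows $M_k^{-1}\sum_iX_{ki}$. Then (8) says that $\|F\|^2\le CL/M$.

Let $F'$ have rows $f_k=M_k^{-1}\sum_i\gamma_{ki}X_{ki}$, with independent standard Gaussians $\gamma_{ki}$. Given the $X_{ki}$, the vector $f_k$ is Gaussian with mean square at most $C/M$. For $s=cM$, we therefore have $\mathbb E_\gamma e^{2s\|f_k\|^2}\le2$. By Cauchy–Schwarz,

$$\mathbb E_\gamma e^{sf_kf_k^T}\preceq I+s\,\mathbb E_\gamma\big[e^{s\|f_k\|^2}f_kf_k^T\big]\preceq I+\sqrt6\,s\,\mathbb E_\gamma f_kf_k^T .$$

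Reveal the pairs $(v_k,f_k)$ in decreasing order of $k$. At each step $v_k$ is uniform in $S_k$, so by (6) the conditional mean of $f_kf_k^T$ is at most $2I/(kM)$. The Golden–Thompson inequality gives

$$\mathbb E\operatorname{tr}e^{sF'^TF'}\le N\prod_k(1+C/k)\le N^C .$$

Gaussian symmetrization [7] states that $\mathbb E\Psi(\sum Y_i)\le\mathbb E\Psi(\sqrt{2\pi}\sum\gamma_iY_i)$ for convex $\Psi$ and independent centered $Y_i$. Applied conditionally on the ordering, it gives $\mathbb Ee^{cM\|F\|^2}\le N^C$. Markov's inequality proves (8).

Inequality (9) concerns only the ordering, so take all $M_k=1$. Jensen's inequality gives $\mathbb E\exp(c\|\mathbb E[F^TF\mid\text{ordering}]\|)\le N^C$. This proves (9) for $k=N$, and applying that case to $H_kx$ proves the rest.

Finally, $J_k/M_k$ is an average of independent geometric variables with mean $A_{v_kv_k}/D_k\in[1,C]$. Bernstein's inequality gives (10). ∎

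Define $\tilde{\mathcal E}(x)=\sum_kD_k(x(v_k)-\hat h_kx)^2$. Since $\hat D_k\le1/2$, Lemma 1 and (7) give, w.h.p.,

$$\tilde{\mathcal E}(x)\le CL\,\mathcal E(x),\qquad\frac{\tilde{\mathcal E}(x)}{CL}\le x^T\hat Ax\le C\,\tilde{\mathcal E}(x).\tag{11}$$

Theorem 1 therefore depends on how large $\mathcal E/\tilde{\mathcal E}$ can be, that is, on the energy produced by a forward substitution.

## 3. Proof of the Upper Bound

In this section, we show that step $k$ of the forward substitution multiplies the energy by at most about $1+1/(kM_k)$. For a general vector, the natural estimate is $1+2/(kM_k)$, which would give the wrong exponent. Section 3.2 shows that only low frequencies can lose the factor 2. Section 3.3 shows that sampling noise has almost no energy at these frequencies.

### 3.1. The Range of a Walk

Let $r^S(u)=\sum_{v\notin S}G^S(u,v)D_v^S$. This is the expected number of distinct nodes that a walk from $u$ visits before reaching $S\cup\{0\}$. A walk survives $t$ steps with probability at most $\sqrt N(1-\lambda_1)^t$, so always

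$$r^S(u)\le C_1L\kappa\tag{12}$$

for a constant $C_1$. We also need a bound with the correct leading constant.

**Lemma 2.** *W.h.p., $r^{S_k}(u)\le(1+\eta)N/k$ for all $u$ and all $1\le k\le k_1$.*

*Proof.* Put $p=k/N$. A fixed set $Q$ misses $S_k$ with probability at most $e^{-p|Q|}$.

Run a walk from $u$ until it reaches $0$. Let $r_i$ be the probability, given $S_k$, that it visits at least $i$ distinct nodes of $V$ and that the first $i$ of them miss $S_k$. Then $r^{S_k}(u)=\sum_{i=1}^Nr_i$. The $r_i$ are nonincreasing and $\mathbb Er_i\le e^{-pi}$. Hence w.h.p. $r_i\le N^{-2}$ for all $i\ge i_0=\lceil CL/p\rceil$.

For $i<i_0$, take $m=\lceil CL/\eta\rceil$ independent walks. Let $\nu_j$ count the visits of walk $j$ to the set formed by the first $i$ distinct nodes of each earlier walk. Then

$$\mathbb Er_i^m\le e^{-pmi}\,\mathbb Ee^{p(\nu_1+\dots+\nu_m)} .$$

By (3), the expected number of visits to that set, from any start, is at most $g=C(mi_0)^{1/(1+\beta)}$. Moreover,
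$$pg\le CL^4p^{\beta/(1+\beta)}\le\eta/40 .$$

We now use Khas'minskii's argument. Given the earlier walks, the Markov property yields $\mathbb E\binom{\nu_j}{l}\le g^l$. Therefore

$$\mathbb Ee^{p\nu_j}\le\sum_{l\ge0}((e^p-1)g)^l\le e^{\eta/10}.$$

By Markov's inequality, $r_i\le e^{-pi+\eta/5}$ except with probability $e^{-m\eta/10}$. Summing over $i$ gives $r^{S_k}(u)\le e^{\eta/5}/p+1/N\le(1+\eta)/p$. ∎

### 3.2. The Variance Created by a New Home

Define the positive semidefinite form
$$\Gamma_S(x)=\sum_{v\notin S}D_v^S\operatorname{Var}_{h_v^S}(x).$$
Suppose that $\rho\ge\max\{L^a,\max_ur^S(u)\}$. We estimate $\Gamma_S$ in two ways.

First, $f=H^Sx$ is a martingale along the stopped walk, so

$$\operatorname{Var}_{h_v^S}(x)=\sum_uG^S(v,u)\sum_{w\in V\cup\{0\}}P(u,w)(f(w)-f(u))^2 .$$

Multiplying by $D_v^S$ and summing over $v$ gives

$$\Gamma_S(x)\le2\rho\,\mathcal E(f)\le2\rho\,\mathcal E(x).\tag{13}$$

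Second, for $j\in S$ put $m_j=\sum_{v\notin S}D_v^Sh_v^S(j)$, so that $\Gamma_S(x)\le\sum_{j\in S}m_jx(j)^2$. The vector $Ar^S$ equals $D_v^S$ at $v\notin S$, and equals $-m_j$ at $j\in S$. For any positive $w$ on $V$, the classical ground state identity states that

$$\mathcal E(x)-\sum_{v\in V}\frac{(Aw)(v)}{w(v)}x(v)^2=\sum_{\{u,v\}\subset V}P(u,v)w(u)w(v)\Big(\frac{x(u)}{w(u)}-\frac{x(v)}{w(v)}\Big)^2\ge0 .$$

Take $w=(1+\eta)\rho-r^S$. Then $w=(1+\eta)\rho$ on $S$ and $w\ge\eta\rho$ everywhere. Diagonal dominance gives $Aw\ge-Ar^S$. Hence

$$\mathcal E(x)\ge\frac{\sum_{j\in S}m_jx(j)^2}{(1+\eta)\rho}-\frac{\|x\|^2}{2\eta\rho},$$

and therefore

$$\Gamma_S(x)\le(1+\eta)\rho\,\mathcal E(x)+\|x\|^2/\eta.\tag{14}$$

Now put $x'=x-\Pi x$. By the definition of $\Pi$, we have $\|x'\|^2\le\eta^2\rho\,\mathcal E(x')$. Also
$$\Gamma_S(x)\le(1+\eta)\Gamma_S(x')+(2/\eta)\Gamma_S(\Pi x).$$
Applying (14) to $x'$ and (13) to $\Pi x$ proves the following lemma.

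**Lemma 3.** *If $\rho\ge\max\{L^a,\max_ur^S(u)\}$, then for every $x$,*
$$\Gamma_S(x)\le\rho\big[(1+5\eta)\,\mathcal E(x)+(4/\eta)\,\mathcal E(\Pi x)\big].$$

### 3.3. The Early Nodes

Let $e_1,\dots,e_N$ be the standard basis. Define a matrix $B$, with rows $B(u)$ and with $B(0)=0$, by

$$B(v_k)=e_k/\sqrt{D_k}+\hat h_kB .$$

Then $B$ is invertible and $\tilde{\mathcal E}(Bb)=\|b\|^2$ for every $b$.

We first bound its rows. Consider the chain that starts at $u$ and moves from each $v_l$ according to $\hat h_l$. Let $\pi_k(u)$ be the probability that it visits $v_k$. The $k$-th entry of $B(u)$ is $\pi_k(u)/\sqrt{D_k}$.

The chain uses each $\hat h_l$ at most once. After averaging over the recorded walks, it is therefore distributed as the records of a single walk. For a fixed path and a random ordering, the $i$-th distinct node is a record with probability $1/i$, independently for different $i$ [10]. Jensen's inequality gives
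$$\mathbb E\,2^{\sum_k\pi_k(u)}\le\prod_{i\le N}(1+1/i)=N+1 .$$
Thus, w.h.p., for every $u$,

$$\sum_k\pi_k(u)\le CL,\qquad\|B(u)\|^2\le CL.\tag{15}$$

Put
$$\xi_k=\sqrt{D_k}\,(\hat h_k-h_k)B,\qquad w_k=e_k+\xi_k,\qquad q_k=A^{1/2}\phi_k/\sqrt{D_k},$$
all regarded as column vectors. The $q_k$ are orthonormal. By (7),

$$U_k:=A^{1/2}H_kB=\sum_{l\le k}q_lw_l^T,\qquad z_k:=\|U_k\|^2=\Big\|\sum_{l\le k}w_lw_l^T\Big\| .$$

Let $\mathcal F_k$ be generated by $v_1,\dots,v_k$ and their walks. Given $\mathcal F_{k-1}$ and $v_k$, the vector $q_k$ is known, $\xi_k$ has mean zero, and

$$\mathbb E[\langle\xi_k,b\rangle^2\mid\mathcal F_{k-1},v_k]=D_k\operatorname{Var}_{h_k}(Bb)/M_k.\tag{16}$$

When applying (2), replace $\xi_k$ by zero if an earlier row of $B$ violates (15). This is a predictable modification. It ensures $\|\xi_k\|^2\le CL$, and w.h.p. it changes nothing. The following three estimates hold w.h.p.

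*Low frequencies.* The matrix $\sum_{l\le k}\Pi q_le_l^T$ has norm at most 1. The sum $\sum_{l\le k}\Pi q_l\xi_l^T$ is a martingale for the filtration $(\mathcal F_k,v_{k+1})$. One of its two variations has norm at most $CL$, by orthonormality. The other has norm at most $CL^{-15}z_k$, by (5), (9) and (16). Hence (2) gives

$$\|\Pi U_k\|^2\le C(L^3+L^{-14}z_k).\tag{17}$$

*Comparison with conditional means.* Let $\bar Z_k=\sum_{l\le k}\mathbb E[w_lw_l^T\mid\mathcal F_{l-1}]$. The martingale $\sum_{l\le k}w_lw_l^T-\bar Z_k$ has increments of norm at most $CL$, and its variation is at most $CL\bar Z_k$. By (2),

$$z_k\le(1+\eta)\|\bar Z_k\|+CL^4.\tag{18}$$

*One step.* Put $k_*=\min\{k_1,N/(C_1L\kappa)\}$, which is at least 1. For $0\le l<k_1$, Lemma 2 and (12) allow $\rho=(1+\eta)N/\max\{l,k_*\}$ in Lemma 3 with $S=S_l$. Given $\mathcal F_l$, the node $v_{l+1}$ is uniform outside $S_l$. For unit $b$, Lemma 3, (16) and (17) give

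$$\mathbb E[\langle\xi_{l+1},b\rangle^2\mid\mathcal F_l]=\frac{\Gamma_{S_l}(H_lBb)}{M_{l+1}(N-l)}\le\alpha_l\,(z_l+CL^5),\qquad\alpha_l=\frac{1+C\eta}{M_{l+1}\max\{l,k_*\}}.\tag{19}$$

It follows that $\|\bar Z_k\|\le1+\sum_{l<k}\alpha_l(z_l+CL^5)$ for $k\le k_1$. Also, since $\eta L=o(1)$,
$$(1+\eta)\sum_{l<k_1}\alpha_l\le\log\Lambda+\log L+C .$$
Inequality (18) and the discrete Gronwall inequality now give

$$z_{k_1}\le CL^6\Lambda.\tag{20}$$

### 3.4. The Remaining Nodes

It remains to show that the nodes after $k_1$ cost only a power of $L$. Condition on an ordering that satisfies Lemma 2. For $l>k_1$,
$$\|\phi_l\|_1\le Cr^{S_{k_1}}(v_l)\le\tau:=CL^a .$$

Fix $k>k_1$. By (7),
$$\pi_k=\phi_k+\sum_{l>k}\zeta_l\phi_l,\qquad\zeta_l=(\hat h_l-h_l)\pi_k .$$
Since $0\le\pi_k\le1$, the $\zeta_l$ are martingale differences bounded by 1, with conditional variances at most $h_l\pi_k$.

Put $\nu=\sum_u\pi_k(u)$ and $\bar\nu=\sum_{l>k}h_l\pi_k$, so that $\nu=1+\bar\nu+\sum_{l>k}\zeta_l$. Apply (2) to $\sum\zeta_l$ and to $\sum\zeta_l\|\phi_l\|_1$. W.h.p.,

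$$\bar\nu\le2\nu+CL,\qquad\nu\le\tau+C\tau\big(\sqrt{\bar\nu L}+L\big).$$

Hence $\nu\le C\tau^2L$. This bounds the column sums of the nonnegative matrix $\Theta=(\pi_k(v_l))_{l,k>k_1}$, and (15) bounds its row sums. Therefore $\|\Theta\|\le L^C$.

Let $x=Bb$ and $y=H_{k_1}x$. The difference $d=x-y$ vanishes on $S_{k_1}$. For $k>k_1$ we have $y(v_k)=h_ky$, so

$$d(v_k)-\hat h_kd=b_k/\sqrt{D_k}+(\hat h_k-h_k)y .$$

The inverse of this triangular system is $\Theta$. By (8),
$$\mathcal E(d)\le\|d\|^2\le L^C(\|b\|^2+\mathcal E(y)).$$
Finally, $\mathcal E(x)=\mathcal E(y)+\mathcal E(d)$ and $\mathcal E(y)\le z_{k_1}\|b\|^2$. With (20), we obtain the following lemma.

**Lemma 4.** *W.h.p., $\mathcal E(x)\le L^C\Lambda\,\tilde{\mathcal E}(x)$ for every $x$.*

Lemma 4 and (11) prove the upper bound in Theorem 1.

## 4. Proof of the Lower Bound

In this section, we construct vectors whose energy does grow at the rate found above. Section 4.2 bounds their expected energy from below. Section 4.3 gives an upper bound with the same leading constant, which forces concentration.

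Since $\kappa(TA)\ge1$, we may assume that $\Lambda\ge L^{a+4}$. As $\Lambda\le C\kappa$, this implies $\kappa\ge cL^{a+4}$. Put

$$t=\lfloor\kappa/L\rfloor,\qquad k_0=\lceil NL^3/\kappa\rceil,\qquad\Lambda_0=\exp\Big(\sum_{k_0<k\le k_1}\frac1{kM_k}\Big).$$

Then $k_0\to\infty$, $k_0<k_1$, and $L^{-C}\Lambda\le\Lambda_0\le\Lambda$.

### 4.1. The Test Vectors

We need a large region that walks leave slowly. It is found by the level-set argument familiar from Cheeger's inequality.

**Lemma 5.** *There is a set $\Omega\subset V$, depending only on $A$, with $|\Omega|\ge ct^{1+\beta}$, such that a walk from a uniform node of $\Omega$ stays in $\Omega$ for $t$ steps with probability $1-o(1)$.*

*Proof.* Let $\psi\ge0$ be a unit eigenvector for $\lambda_1$. Along a walk $(X_s)$, the difference $\psi(X_s)-\psi(X_0)$ is a martingale minus $\lambda_1\sum_{i<s}\psi(X_i)$.

Sum over all starting nodes, and use $\sum_uP^s(u,v)\le1$. The martingale has total second moment at most $2t\lambda_1$ at time $t$, and the drift has total second moment at most $(t\lambda_1)^2$. By Doob's inequality, $\Delta=\max_{s\le t}|\psi(X_s)-\psi(X_0)|$ satisfies $\sum_u\mathbb E_u\Delta^2\le C/L$.

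For the level sets $\Omega(z)=\{\psi^2>z\}$ we have $\int_0^\infty|\Omega(z)|\,dz=1$, while

$$\int_0^\infty\sum_{u\in\Omega(z)}\mathbb P_u(\text{leave }\Omega(z)\text{ by time }t)\,dz\le2\sum_u\psi(u)\,\mathbb E_u\Delta\le C/\sqrt L .$$

Some nonempty level set therefore has average exit probability at most $C/\sqrt L$. For some $u$ in this set, $1/2\le\mathbb P_u(X_t\in\Omega)\le K|\Omega|t^{-1-\beta}$. ∎

Let $\Omega_0=\Omega\cap S_{k_0}$. For $j\in\Omega_0$, let $x_j$ equal $\delta_j$ on $S_{k_0}$, and extend it by $x_j(v_k)=\hat h_kx_j$ for $k>k_0$. For the rest of this section, $B$ is the matrix with columns $x_j$. Its rows are nonnegative and have sums at most 1. Put

$$y_k=\sum_{j\in\Omega_0}\mathcal E(H_kx_j),\qquad p=\frac{k_0}N,\qquad\mu=p\sum_{u\in\Omega}\frac1{G(u,u)} .$$

The number $\mu$ is within constant factors of $p|\Omega|$. By Lemma 5, $\mu\ge c\kappa^\beta\ge cL^{20}$.

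By (5), $y_{k_0}=\sum_{j\in\Omega_0}D_j^{S_{k_0}\setminus j}$. Given $j\in S_{k_0}$, a walk from $j$ meets another node of $S_{k_0}$ within $s$ steps with probability at most $ps$. Hence

$$0\le\mathbb E\big[G(j,j)-G^{S_{k_0}\setminus j}(j,j)\,\big|\,j\in S_{k_0}\big]\le\sum_s\min\{ps,K(s+1)^{-1-\beta}\}=o(1).$$

Consequently,

$$y_{k_0}\ge c|\Omega_0|,\qquad\mu\le\mathbb Ey_{k_0}\le(1+o(1))\mu.\tag{21}$$

### 4.2. The Expected Energy

First fix the ordering. For $k>k_0$, let $s_k=\mathbb E\|B(v_k)-h_kB\|^2$, where the expectation is over the walks. By (7), the conditional mean of $y_{k_1}-y_{k_0}$ is $\sum_{k_0<k\le k_1}D_ks_k$.

The vectors $B(v_l)-h_lB$, $l>k_0$, are martingale differences. Expanding $H_{k-1}B$ by (7) therefore gives

$$M_ks_k=\sum_{j\in\Omega_0}\operatorname{Var}_{h_k}(H_{k_0}\delta_j)+\sum_{k_0<l<k}s_l\operatorname{Var}_{h_k}(\phi_l).$$

Each function $f$ on the right equals 1 at its own node $v_l$. Its mean is $h_kf=f(v_k)$, which is at most the probability of reaching $v_l$ from $v_k$, and so at most $G(v_k,v_l)$.

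Call two nodes $u,v$ *far* if $G(u,v)\le\eta$. For far $v_k,v_l$, we obtain $\operatorname{Var}_{h_k}(f)\ge(1-\eta)^2h_k(v_l)$. Put $\theta_k=(1-\eta)^2/M_k$, and put $s_l=\mathbf 1\{v_l\in\Omega\}$ for $l\le k_0$. Then

$$s_k\ge\theta_k\sum_{l<k}h_k(v_l)\,\mathbf 1\{v_k,v_l\text{ are far}\}\,s_l .$$

Call a walk *good* if it reaches $S_{k_0}$, first does so at a node of $\Omega$, and has far consecutive records up to that node. Iterating the last inequality with the strong Markov property gives

$$s_k\ge\mathbb E_{v_k}\Big[\mathbf 1\{\text{good}\}\prod_{l>k_0:\ v_l\text{ is a record}}\theta_l\Big].\tag{22}$$

We now exchange the two expectations, fixing the path and averaging over the ordering.

The number of visits of a walk to any node has a geometric tail with bounded mean, and so is at most $CL$ w.h.p. By Lemma 5, a path from a uniform $u\in\Omega$ thus has the following property with probability $1-o(1)$: it visits at least $i_1=\lfloor c\kappa/L^2\rfloor$ distinct nodes, and the first $i_1$ of them lie in $\Omega$. Note that $i_1\le N/2$.

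Fix such a path. List its nodes in order of first visit, and append the unvisited nodes. Their ranks form a uniform permutation, whose left-to-right minima we also call records. Condition on $u$ having rank $k$, where $k_0<k\le k_1$.

A rank $l<k$ is a record exactly when it precedes $1,\dots,l-1$. These events are independent and have probabilities $1/l$. The product in (22) therefore has mean

$$\omega_k=\theta_k\prod_{k_0<l<k}\Big(1-\frac{1-\theta_l}l\Big).$$

Reweight the permutation by that product divided by $\omega_k$. We claim that the path is good with probability $1-o(1)$ under the new measure.

Each $l\in(k_0,k)$ is now a record with probability $\theta_l/(l-1+\theta_l)\le1/l$. The conditional law given the set of records above $k_0$ is unchanged. Condition on this set, and on the position $i$ of one of its members $l$. The positions of $1,\dots,l-1$ then form a uniform subset of the later positions, because that subset is independent of their relative order. The next record occupies the first position in this subset. This has two consequences.

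- The mean distance to the next record is at most $N/l$. So the first rank at most $k_0$ has mean position at most
$$1+\frac Nk+\sum_{l>k_0}\frac N{l^2}\le\frac{3N}{k_0}=o(i_1).$$
With probability $1-o(1)$, it occurs among the first $i_1$ nodes, and hence in $\Omega$.

- If $i\le i_1$, the next record occupies any given position with probability at most $2k_1/N\le2L^{-a}$. By (3), at most $CL^{4/\beta}$ nodes fail to be far from a given node. The mean number of records is at most $CL$. So the probability that a record in the first $i_1$ positions, of rank above $k_0$, is not far from its successor is at most $CL^{1+4/\beta-a}=o(1)$.

This proves the claim. Since $D_k\ge1/G(v_k,v_k)$, and these weights lie between two positive constants, (22) gives

$$\mathbb E(y_{k_1}-y_{k_0})\ge(1-o(1))\,\frac\mu{k_0}\sum_{k_0<k\le k_1}\omega_k .$$

The sum telescopes. Put $Q_k=k\prod_{k_0<l\le k}(1-(1-\theta_l)/l)$. Then $Q_{k_0}=k_0$, and

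$$Q_k-Q_{k-1}=\omega_k,\qquad\frac{Q_k}{Q_{k-1}}=1+\frac{\theta_k}{k-1}\ge e^{\theta_k/k}.$$

Hence $\sum\omega_k\ge k_0\big(\Lambda_0^{(1-\eta)^2}-1\big)$. Since $\eta\log\Lambda_0=o(1)$, adding (21) proves the following lemma.

**Lemma 6.** $\mathbb Ey_{k_1}\ge(1-o(1))\Lambda_0\mu$.

### 4.3. Concentration

We repeat the three estimates of Section 3.3 for the present matrix $B$, using the Frobenius norm. With $U_k$ and $\xi_k$ defined as there, we have $\|\xi_k\|\le C$ and

$$U_k=U_{k_0}+\sum_{k_0<l\le k}q_l\xi_l^T,\qquad y_k=y_{k_0}+\sum_{k_0<l\le k}\|\xi_l\|^2 .$$

By (5) and (21), $\|\Pi U_{k_0}\|_F^2\le CL^{-16}y_{k_0}$. Regard $\sum\Pi q_l\xi_l^T$ as one long column vector. By (5), (9) and (16), both of its variations have norm at most $CL^{-15}y_k$. W.h.p., for $k_0\le l<k\le k_1$, we obtain

$$\|\Pi U_l\|_F^2\le C(L^2+L^{-14}y_l),$$
$$y_k-y_{k_0}\le(1+\eta)\sum_{k_0\le i<k}\mathbb E[\|\xi_{i+1}\|^2\mid\mathcal F_i]+CL^4,$$
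$$\mathbb E[\|\xi_{l+1}\|^2\mid\mathcal F_l]\le\frac{1+C\eta}{lM_{l+1}}\,(y_l+CL^4).$$

The first two lines follow from (2). The third follows from the first and from Lemma 3, applied to each column with $\rho=(1+\eta)N/l$. Gronwall's inequality gives, w.h.p.,

$$y_{k_1}\le\Xi:=(1+o(1))\,\Lambda_0\,(y_{k_0}+CL^4),$$

where the $o(1)$ term is deterministic.

On the exceptional event we still have $y_{k_1}\le\|B\|_F^2\le N$, so $\mathbb E(y_{k_1}-\Xi)_+=o(1)$. By (21), $\mathbb E\Xi=(1+o(1))\Lambda_0\mu$. Lemma 6 now implies

$$\mathbb E|\Xi-y_{k_1}|=o(\Lambda_0\mu).$$

The variable $|\Omega_0|$ is hypergeometric with mean $p|\Omega|\to\infty$. With probability $1-o(1)$ it is thus within constant factors of $\mu$, and by (21) and Markov's inequality,

$$\operatorname{tr}(B^TAB)\ge y_{k_1}\ge c\Lambda_0|\Omega_0|.\tag{23}$$

For $x=Bb$, the residuals $x(v_k)-\hat h_kx$ vanish when $k>k_0$. For $k\le k_0$, they equal the residuals of $\sum_jb_j\delta_j$, whose energy is at most $\|b\|^2$. By (11),

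$$B^T\hat AB\preceq CL\cdot I.\tag{24}$$

Inequalities (23) and (24) give $\lambda_{\max}(TA)\ge c\Lambda_0/L$. Together with (1), this completes the proof of Theorem 1. ∎

The proof also counts large eigenvalues. By Lemma 4, (11) and (24), $\|B^TAB\|\le L^C\Lambda_0$. So (23) forces at least $L^{-C}|\Omega_0|$ eigenvalues of $B^TAB$ to exceed $c\Lambda_0$. When $\Lambda\ge L^{a+4}$, the minimax principle therefore shows that, with probability $1-o(1)$, at least $L^{-C}\kappa^\beta$ eigenvalues of $TA$ exceed $L^{-C}\Lambda$.

## 5. Matrix Ordering and Cost

This section proves Theorem 2. In Sections 5.1 and 5.2, $V=\{1,\dots,n\}^3$, the ordering is arbitrary, and idle steps are omitted. Let $\ell_k$ be the expected length of a walk from $v_k$, so that $W=\sum_kM_k\ell_k$. Put

$$\chi(u)=\operatorname{dist}_\infty(u,\mathbb Z^3\setminus V)/n,\qquad V'=\{\chi\ge1/8\},\qquad V''=\{\chi\ge1/4\}.$$

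### 5.1. Walk Lengths under Any Ordering

The value $\phi_k(u)$ is the probability that $v_k$ is a record of a walk from $u$. Also $\|\phi_k\|_1=2D_k\ell_k\le\ell_k$. Hence

$$\sum_{v_k\in V'}\ell_k\ge\sum_u\mathbb E_u[\text{number of records in }V'].\tag{25}$$

We use time reversal to show that every time scale contributes to the right side.

Let $t=200^j\le n/8$ with $j\ge1$, and run $t$ steps from a node of $V''$. The path stays in $V'$. Its displacement has second moment $t$ and fourth moment at most $5t^2/3$. By the Paley–Zygmund inequality, its ends are at distance at least $\sqrt t/2$ with probability at least $27/80$.

By Kolmogorov's inequality, the first $t/200$ steps reach distance $\sqrt t/4$ from the start with probability at most $0.08$. The same holds for the last $t/200$ steps and the end. These two segments are therefore disjoint with probability at least $1/6$.

When they are disjoint, the node of least rank on the path is absent from one of them. So the path or its reversal has a record at a time in $(t/200,t]$. Reversal is a bijection on paths that preserves the weight $6^{-t}$. Thus records at times in $(t/200,t]$ contribute at least $|V''|/12\ge cN$ to (25). Summing over $j$ proves the following lemma.

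**Lemma 7.** *For every ordering of the grid, $\sum_{v_k\in V'}\ell_k\ge cNL$.*

### 5.2. A Smooth Test Vector

Define $x(u)=\chi(u)\,(u,2n)\in\mathbb R^4$. This function vanishes outside $V$, has a bounded Lipschitz constant, and has norm at most $Cn$. Its four coordinates have total energy at most $CN$.

For $u,v$ in $V$ or on its boundary, we have $|v|\le2n$ and
$$\chi(u)(u-v)=[\chi(u)u-\chi(v)v]-(\chi(u)-\chi(v))\,v .$$
It follows that $\chi(u)|u-v|\le\sqrt2\,\|x(u)-x(v)\|$. By optional stopping, a walk from $v_k$ has mean square displacement $\ell_k$. Therefore

$$\mathbb E\|x(v_k)-\hat h_kx\|^2\ge\frac{\chi(v_k)^2\ell_k}{2M_k}.$$

The number of returns of a walk to its start is independent of its end point. So $\hat D_k$ is independent of $\hat h_k$, and $\mathbb E\hat D_k\ge D_k\ge c$ by Jensen's inequality.

The terms $\hat D_k\|x(v_k)-\hat h_kx\|^2$ are independent and lie in $[0,Cn^2]$. By Lemma 7 and Cauchy–Schwarz, the mean $m$ of their sum satisfies

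$$m\ge c\sum_{v_k\in V'}\frac{\ell_k}{M_k}\ge c\max\Big\{\frac{NL}{\max_kM_k},\ \frac{N^2L^2}W\Big\}.$$

If $m\ge N$, Chebyshev's inequality shows that the sum is at least $m/2$, except with probability $Cn^2/m\le C/n$. One coordinate $f$ of $x$ then satisfies $f^T\hat Af\ge c(m/N)f^TAf$, and (1) gives $\kappa(TA)\ge cm/N$. If $m<N$, this bound is trivial. This proves Theorem 2(a).

### 5.3. Attaining the Bound

Take a random ordering and $M_k=M=\lceil C\varepsilon^{-2}L\rceil$. By (7), (8) and the triangle inequality,
$$\big|\tilde{\mathcal E}(x)^{1/2}-\mathcal E(x)^{1/2}\big|\le(CL/M)^{1/2}\,\mathcal E(x)^{1/2}.$$
Together with (10), this gives $\kappa(TA)\le1+\varepsilon$ w.h.p.

A walk from $v_k$ has expected length at most $Cr^{S_{k-1}}(v_k)$. For a fixed start and path, $S_{k-1}$ is a uniform $(k-1)$-subset of the other nodes, so $\mathbb Er^{S_{k-1}}(v_k)\le N/k$. The expected total number of steps is thus at most $CMNL$. This proves Theorem 2(b). ∎

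## 6. Extensions

This section gives one consequence of Theorem 1 and describes the limits of the theory.

### 6.1. Unequal Numbers of Walks

The formula for $\Lambda$ shows where additional walks help. The choice $M_k=\lceil\sqrt{N/k}\,\rceil$ uses at most $3N$ walks and has $\Lambda\le e^2$. For a transient matrix in random order, it therefore gives a polylogarithmic condition number. Spreading $3N$ walks evenly gives $\kappa^{1/3}$, up to powers of $L$. The price of the uneven choice is that walks from early nodes are long.

### 6.2. General R-matrices

Theorem 1 fails without an assumption such as Definition 1. Let $N$ be even, put $\epsilon=L/N$, and let $A$ consist of $N/2$ diagonal blocks

$$\frac12\begin{pmatrix}1&-(1-\epsilon)\\-(1-\epsilon)&1\end{pmatrix}.$$

Then $\kappa=(2-\epsilon)/\epsilon$. Take any ordering and $M$ walks per node. A walk from the later node of a block ends at $0$ with probability $\epsilon$, so this happens in some block with probability $1-o(1)$.

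The indicator $x$ of that block has $x^TAx=\epsilon$ and $x^T\hat Ax\ge1/(2M^2)$. By (1), $\kappa(TA)\ge\kappa/(4M^2)$. Joining the blocks by sufficiently light edges makes $A$ irreducible, and changes these probabilities and ratios arbitrarily little. Thus a fixed number of walks may improve the condition number by no more than a constant factor, whatever the ordering.

Three questions remain open.

- Two-dimensional grids do not satisfy Definition 1 with fixed constants, and their exponent is not determined here.
- Adaptive stopping, exact treatment of one-step walks, and reuse of walks change the distribution of the factor. Reuse also makes its rows dependent, and may lower the cost in Theorem 2.
- Our lower bounds concern the spectrum. A matching lower bound on conjugate gradient iterations would need finer information on the eigenvalues.
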